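# Representation Learning in Linear Contextual Bandits: A Necessary and Sufficient Condition for Constant Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic contextual linear bandits in which the representation must be learned from a set of candidates. Tirinzoni et al. (2022) obtained constant regret when a finite set contains exactly one realizable *HLS* representation and every misspecified candidate is inaccurate under every policy. They left open whether the last condition can be weakened. We determine how far it can be weakened. A *decoy* is a reward function that is accurate along its own greedy policy although that policy is suboptimal. Our algorithm, TrialSRL, turns any no-regret algorithm into one with almost surely finite regret on every HLS instance that has no HLS decoy. No algorithm achieves this on both an instance and its decoy. The guarantee covers infinite sets of representations, including neural networks. More generally, a σ-compact family of instances with positive gaps admits bounded expected regret if and only if no member is a decoy for another. Under the original assumptions, we sharpen the regret bound and prove that its dependence on the misspecification level is essentially optimal.

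## 1 Introduction

A contextual linear bandit can stop exploring when the features of its optimal actions span the feature space. This property is called HLS [3], and it lets LinUCB attain regret that does not grow with the horizon [2]. The algorithms Leader [2] and BanditSRL [1] keep this guarantee when the HLS representation is hidden in a set $\Phi$ of candidates.

The main theorem on BanditSRL [1, Thm. 4.1] has two significant restrictions. **1)** Each misspecified representation must have positive error under *every* policy, so that arbitrary play eliminates it. This already fails when some action has zero mean reward in every context, because the parameter $\theta=0$ predicts that action perfectly. **2)** The set $\Phi$ must be finite, with a unique realizable HLS member. The theorem therefore does not cover the neural networks that motivate the algorithm.

We remove both restrictions by testing *policies* instead of eliminating representations. Our contributions are as follows.

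1. We prove that TrialSRL has almost surely finite regret on every HLS instance without an HLS decoy, and we give explicit bounds in expectation under quantitative forms of this condition (Theorem 4.1).
2. We prove that the condition is exact. This follows from a characterization of the families of instances that admit constant regret, for arbitrary context spaces (Theorem 4.2).
3. Under the assumptions of [1], we obtain a shorter exploration horizon and a bound that scales with the best realizable representation (Theorem 4.3). We also show that a term inversely proportional to the misspecification level is unavoidable (Proposition 4.4).

## 2 Preliminaries

At round $t$, a context $x_t\in\mathcal X$ is drawn independently from an unknown distribution $\rho$. The learner picks $a_t$ from a finite set $\mathcal A$ and observes $y_t=\mu(z_t)+\eta_t$, where $z_t=(x_t,a_t)$. Given $z_t$, the noise is independent of the past, centered and 1-sub-Gaussian. This includes rewards in $[-1,1]$. The regret is $R_T=\sum_{t\le T}(\max_a\mu(x_t,a)-\mu(z_t))$, and $R_\infty=\sup_TR_T$.

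We write $Ph$ for the expectation of $h$ under $P$. Let $\mathcal P$ be the set of distributions on $\mathcal X\times\mathcal A$ with context marginal $\rho$. For a function $f$, let $\pi_f$ be its greedy policy, with ties broken in a fixed order, and let $P_f\in\mathcal P$ be the law of $(x,\pi_f(x))$. The *margin* of $f$ is
$$g_f(x,a)=f(x,a)-\max_{b\ne a}f(x,b).$$
We say that $f$ *has gap* $\gamma>0$ if $g_f\ge\gamma$ holds $P_f$-almost surely. Put $\pi^\star=\pi_\mu$. A policy $\pi$ is *suboptimal* if $\rho(\pi\ne\pi^\star)>0$, and a round with $a_t\ne\pi^\star(x_t)$ is a *mistake*.

A *model* is a pair $m=(\phi,\theta)$, where $\phi:\mathcal X\times\mathcal A\to\mathbb R^{d_\phi}$ belongs to $\Phi$ and $\|\theta\|\le B_\phi$. We set
$$f_m=\phi^\top\theta,\qquad\lambda_m(P)=\lambda_{\min}(P\phi\phi^\top),$$
and write $\pi_m,P_m,g_m$ for the objects attached to $f_m$. Let $\mathcal F$ be the set of all $f_m$. Let $\Phi^\star$ be the set of *realizable* representations, those having a model with $f_m=\mu$. A model is *well specified* if $\phi\in\Phi^\star$, and *misspecified* otherwise.

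**Assumption 1 (Realizability).** $\Phi^\star\ne\emptyset$.

**Assumption 2 (Regularity).**

- All features satisfy $\|\phi(z)\|\le1$, all models satisfy $|f_m|\le1$, and $\mu$ has gap $\Delta\in(0,1]$.
- $\Phi$ is a finite union of sets that are compact in the supremum norm, with $d_\phi$ and $B_\phi$ constant on each.
- For known $A,D\ge1$ and all $\xi\in(0,1]$, both $\mathcal F$ and $\mathcal H=\{\phi^\top v:\phi\in\Phi,\|v\|=1\}$ have supremum-norm $\xi$-nets of size at most $A\xi^{-D}$.

The bound $\|\phi\|\le 1$ is only a rescaling. For finite $\Phi$ one can take $D=d:=\max_\phi d_\phi$ and $A=|\Phi|(3+2\max_\phi B_\phi)^d$.

**Definition 2.1 (HLS instance).** A model $m$ is HLS if $f_m$ has a gap and $\lambda_m(P_m)>0$. The function $f_m$ is then an *HLS instance*.

When $\mu$ is an HLS instance, we fix an HLS model $m^\star$ with $f_{m^\star}=\mu$ and put $\lambda^\star=\lambda_{m^\star}(P_\mu)$. For finite $\Phi$, the weak-HLS case of [1, 2] is included by rewriting each $\phi$ in an orthonormal basis of its span.

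**Definition 2.2 (Decoy, following [5]).** A function $f$ is a *decoy* for $\mu$ if $\pi_f$ is suboptimal and $P_f(f-\mu)^2=0$.

**Assumption 3 (Misspecification).** No HLS instance is a decoy for $\mu$.

To quantify this, let $\mathcal M_{\rm bad}$ be the set of misspecified models with a suboptimal greedy policy. Define the following quantities, each truncated at 1:
$$\epsilon_{\rm all}=\inf_{m\text{ misspecified}}\ \inf_{P\in\mathcal P}P(f_m-\mu)^2,\qquad\epsilon_{\rm gr}=\inf_{m\in\mathcal M_{\rm bad}}P_m(f_m-\mu)^2,$$
$$\epsilon(\sigma)=\inf_{m\in\mathcal M_{\rm bad}}\ \inf_{P\in\mathcal P}\ \max\big\{P(f_m-\mu)^2,\ P(g_m<\sigma),\ \sigma-\lambda_m(P)\big\}.$$
The assumption of [1] is $\epsilon_{\rm all}>0$. The larger quantity $\epsilon_{\rm gr}$ tests each model on a single policy. The non-decreasing function $\epsilon(\sigma)$ measures how far the models are from being decoys with gap and eigenvalue at least $\sigma$.

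**Proposition 2.3.** Under Assumptions 1–2:

- (a) Assumption 3 holds if and only if $\epsilon(\sigma)>0$ for all $\sigma>0$.
- (b) For all $\sigma>0$, $\epsilon(\sigma)\ge\max\{\epsilon_{\rm all},\epsilon_{\rm gr}/5\}$.
- (c) If $\mathcal X$ is finite and $\Phi$ is semi-algebraic (for instance, finite), Assumption 3 implies $\epsilon(\sigma)\ge c\sigma^p$ on $(0,1]$ for some $c,p>0$.

**Related work.** The closest result after [1] is by Tirinzoni, Pirotta and Lazaric [4]. For finitely many contexts, they characterize $o(\log T)$ regret among algorithms that are uniformly good on the whole class. Their condition requires $\mu$ to be *separated*, along its optimal policy, from all instances with another optimal policy. In structured bandits, separation is known to give bounded regret [6, 7, 8]. See also [9] on the relation between bounded regret and a vanishing Graves–Lai constant. In particular, Theorem 4.2 is known for finite non-contextual families. What is new is that it needs no separation, which can fail even within the setting of [1] (Section 4.2).

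Slivkins, Xu and Zuo [5] introduced decoys to characterize the success of the greedy algorithm. For finite classes they obtain logarithmic regret when there is no decoy of any kind, and [18] studies bounded regret for greedy learning. We exclude only HLS decoys. For a fixed failure probability, constant regret is possible even without HLS [10]. Our characterization concerns guarantees that hold with probability one or in expectation.

Several of our tools are borrowed. The least-squares test comes from [11, 2, 1], and testing before committing to a policy is used in [12]. Exhausting a hypothesis by closed sets is an idea from hypothesis testing [13]. Our lower bounds adapt the two-instance arguments of [14, 7].

## 3 A General Framework for Testing Learned Policies

TrialSRL uses a *base algorithm* $\mathfrak A$ whose expected regret on $\mu$, in a run of known length $n$, is at most $\overline R(n)=o(n)$. By passing to a concave majorant, we may assume that $\overline R(n)$ is non-decreasing and $\overline R(n)/n$ is non-increasing. Any no-regret algorithm for the class $\mathcal F$ qualifies.

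A *block* is a run of consecutive rounds. A model *fits* a block of length $t$ at scale $n$ if its mean squared error on the block exceeds the smallest one in $\mathcal F$ by at most
$$\alpha_{n,t}=\frac5t\log\frac{A(8nt)^{D+3}}{\delta}.$$

> **Algorithm 1: TrialSRL**
>
> **Input:** representations $\Phi$, base algorithm $\mathfrak A$, parameter $\delta\in(0,1]$.
>
> For each stage $k=1,2,\dots$, set $n=2^k$ and $G_k=\{1,\frac12,\frac14,\dots,\frac2n\}$. All fits are at scale $n$.
>
> 1. **Explore.** Run a fresh copy of $\mathfrak A$ for $n$ rounds. Call this block $S$, and let $\widehat P$ be its empirical distribution of context-action pairs.
> 2. For each $(\ell,\gamma)\in G_k^2$ with $\ell\gamma^2\ge20\alpha_{n,n}$, in a fixed order:
>    - **Select.** Let $\mathcal M_\ell=\{m:m\text{ fits }S,\ \lambda_m(\widehat P)\ge\ell\}$. If it is empty, skip this pair. Otherwise choose $\hat m\in\arg\min_{m\in\mathcal M_\ell}\widehat P(\gamma-g_m)_+$.
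>    - **Trial.** Play $\pi_{\hat m}$. Let $S_t$ be the first $t$ rounds of this trial, with empirical distribution $\widehat Q_t$. After round $t$, continue if and only if there is a *witness*, that is, a model $m\in\mathcal M_\ell$ such that
>      $$m\text{ fits }S_t,\qquad\lambda_m(\widehat Q_t)\ge\ell-\alpha_{n,t},\qquad g_m(z)\ge\gamma\ \text{ for all }z\in S_t.$$

The intended outcome is a trial that never ends. The algorithm knows none of $\rho$, $\Delta$, $\lambda^\star$ and $\epsilon(\cdot)$.

**Mechanism ➊ (selection).** Rewards cannot expose a misspecified model that is accurate on the actions played. We therefore also use the *actions* of $\mathfrak A$ as labels, since most of them are optimal. Among the models that fit the rewards and have a large eigenvalue, we select the one that best imitates $\mathfrak A$ with margin $\gamma$. If its policy were wrong, even on a very small set of contexts, it would be close to an HLS decoy.

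**Mechanism ➋ (trial).** Early selections may be wrong, so the selected policy is tested while it is played. The rule $\ell\gamma^2\ge20\alpha_{n,n}$ plays the role of the likelihood ratio test in [1]: it prevents a well-specified witness from endorsing a mistake. A misspecified witness can endorse mistakes for a long time only if it is close to an HLS decoy. The witness may differ from $\hat m$, so a misspecified candidate with the right policy is kept in play by $m^\star$.

**Comparison to BanditSRL.** The guarantee for BanditSRL starts once all misspecified representations have been eliminated. TrialSRL may never eliminate them, and it need not identify a realizable one. For finite $\Phi$, selection and testing each require one convex program per representation, because $g_m$ is concave in $\theta$.

### 3.1 Extension to Neural Networks

Suppose that $\phi$ has dimension $d$ and depends in a Lipschitz way on $W$ weights in a box, as for a ReLU network with bounded inputs. The compactness and covering conditions then hold with $D=W+d$. If such a connected set contains both realizable and misspecified representations, the latter accumulate at a realizable one, so $\epsilon_{\rm all}=0$. Assumption 3 has no such obstruction, because models close to $\mu$ have the optimal policy. For finite $\mathcal X$, ReLU networks are also semi-algebraic. These guarantees are statistical, as the optimization problems are no longer convex.

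## 4 Theoretical Guarantees

### 4.1 Constant Regret Bound for HLS Instances

Two times govern the algorithm.

- The *detection time* $t_n=\min\{t:10\alpha_{n,t}<\epsilon(1/n)\}$ controls the number of mistakes in a trial. Solving the inequality gives
$$t_n=O\left(\frac{\log(A/\delta)+D\log(nD/\epsilon(1/n))}{\epsilon(1/n)}\right).\tag{1}$$
- The *selection time* $\tau$ is the smallest power of two $n\ge2$ with
$$\alpha_{n,n}\le2^{-10}\min\{\lambda^\star\Delta^2,\epsilon^\star\},\qquad\overline R(n)/n\le2^{-10}\Delta\min\{\lambda^\star,\epsilon^\star\},\tag{2}$$
where $\epsilon^\star=\epsilon(\sigma^\star)$ and $\sigma^\star=\min\{\lambda^\star,\Delta\}/16$.

**Theorem 4.1.** Let Assumptions 1–3 hold and let $\mu$ be an HLS instance. For every $\delta\in(0,1]$, TrialSRL satisfies the following.

- (a) $R_\infty<\infty$ almost surely. More precisely, for $j\ge0$ the algorithm goes beyond stage $\log_2\tau+j$ with probability at most $16^{-j-1}$. Conditionally on being reached, stage $k$ has expected regret at most $\overline R(2^k)+4k^2t_{2^k}$.
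- (b) If $\epsilon(\sigma)\ge c\sigma^p$ on $(0,1]$ for some $c,p>0$, then $\mathbb ER_\infty<\infty$. This condition is automatic when $\mathcal X$ is finite and $\Phi$ is finite or semi-algebraic.
- (c) If $\epsilon(\sigma)\ge\epsilon_0>0$ for all $\sigma>0$, then
$$\mathbb ER_\infty\le2\sum_{k\le\log_2\tau}\overline R(2^k)+O\left(\frac{\log(A/\delta)+D\log(D\tau/\epsilon_0)}{\epsilon_0}\log^3\tau\right).$$

By Proposition 2.3, all three parts apply under the assumptions of [1].

For a concrete rate, take bounded rewards and let $\mathfrak A$ be SquareCB on a net of $\mathcal F$, for which $\overline R(n)=\widetilde O\big(\sqrt{|\mathcal A|(D+\log A)n}\big)$ [15]. Part (c) with $\delta=1$ gives
$$\mathbb ER_\infty=\widetilde O\left(\frac{|\mathcal A|\,(D+\log A)}{\Delta\min\{\lambda^\star,\epsilon_{\rm gr}\}}\right).$$
For finite $\Phi$ this bound is logarithmic in $|\Phi|$, and it holds even when $\epsilon_{\rm all}=0$.

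The next theorem shows that decoys are the only obstacle to constant regret.

**Theorem 4.2.** Fix $\rho$ and let $\Phi$ be as in Assumption 2. Let $\mathcal G\subseteq\mathcal F$ be a countable union of compact sets, all of whose members have a gap. Let rewards be unit-variance Gaussian, or $\pm1$-valued with all means in $(-1,1)$. The following are equivalent.

- (i) No member of $\mathcal G$ is a decoy for another.
- (ii) Some algorithm has $R_\infty<\infty$ almost surely on every member of $\mathcal G$.
- (iii) Some algorithm has $\mathbb ER_\infty<\infty$ on every member of $\mathcal G$.

Moreover, if $f\in\mathcal G$ is a decoy for $\mu\in\mathcal G$, any algorithm with $\mathbb P_f(R_\infty<\infty)>0$ has linear regret on $\mu$ with positive probability. The HLS instances form an admissible family $\mathcal G$.

The algorithms in (ii) and (iii) may depend on $\rho$ and $\mathcal G$. Thus Assumption 3 is exact in the following sense. If it fails at an HLS instance, every algorithm fails on one of two HLS instances. If any algorithm has almost surely finite regret on all HLS instances, even one that knows $\rho$, then so does TrialSRL.

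### 4.2 Additional Results

**A sharper bound in the original setting.** Let $\Phi$ be finite and $\epsilon_{\rm all}>0$. As in [1], we can then use a *linear* bandit algorithm $\mathfrak B$ as the base. Order $\Phi$ in any way, and let $\phi^\circ$ be its first realizable member. Suppose that $\mathfrak B$, run on $\phi^\circ$ for $n$ rounds at confidence $\delta/n^2$, has regret at most $\overline R^\circ(n)=o(n)$ with probability at least $1-\delta/n^2$.

Let $\Phi_T$ be the set of representations having a model that fits rounds $1,\dots,T$ at scale 2, and let $\Phi_0=\Phi$. This is the analogue of the constraint set of [1]. We make two changes to Algorithm 1:

- An exploration block that starts after round $T$ runs $\mathfrak B$ on the first member of $\Phi_T$.
- A witness after round $T$ must have its representation in $\Phi_T$.

Put $\tau_{\rm elim}=\min\{T:10\alpha_{2,T}<\epsilon_{\rm all}\}$. Let $\tau_{\rm alg}$ be the first time from which $\overline R^\circ(n)\le n\Delta\lambda^\star/32$ always holds.

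**Theorem 4.3.** Let Assumptions 1–2 hold, with $\Phi$ finite, $\epsilon_{\rm all}>0$ and $\mu$ an HLS instance. With probability at least $1-\delta$, this variant satisfies
$$R_\infty\le4\tau_{\rm elim}+\sum_{k\le\log_2\tau^\circ}\overline R^\circ(2^k)+2\log_2^3\tau^\circ,$$
where, for $d_\delta=d+\log(|\Phi|/\delta)$,
$$\tau_{\rm elim}=\widetilde O\Big(\frac{d_\delta}{\epsilon_{\rm all}}\Big),\qquad\tau^\circ=O(\tau_{\rm alg})+\widetilde O\Big(\frac{d_\delta}{\lambda^\star\Delta^2}+\frac{d_\delta}{\epsilon_{\rm all}}\Big).$$
The same bound, plus an absolute constant, holds for $\mathbb ER_\infty$.

The bound of [1] evaluates the regret of the *worst* realizable representation at the horizon
$$\tau_{\rm opt}\lesssim\tau'_{\rm alg}+\frac{\log(|\Phi|/\delta)}{\lambda^\star}\Big(\frac1{\lambda^\star}+\frac{d_{\phi^\star}}{\Delta^2}+\frac d{\epsilon_{\rm all}\Delta}\Big),$$
where $\tau'_{\rm alg}$ is the counterpart of $\tau_{\rm alg}$ for that representation and $\phi^\star$ is the HLS one. Our horizon has no $1/(\lambda^\star)^2$ term, and its misspecification term is smaller by a factor $1/(\lambda^\star\Delta)$. In exchange, $d$ replaces $d_{\phi^\star}$ in the horizon, and the regret has an additive polylogarithmic term.

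With LinUCB and $\Phi$ ordered by dimension, the regret is $\widetilde O(d_{\phi^\circ}^2/\Delta+d_\delta/\epsilon_{\rm all})$, where $d_{\phi^\circ}$ is the smallest realizable dimension. Leader also scales with the best representation, but it is tied to LinUCB and is quadratic in $1/\epsilon_{\rm all}$. The best-in-class bound of [1, App. C] is stated for the case without an HLS representation.

**An example.** Take three equally likely contexts and two actions. Let $\psi$ assign to the two actions the vectors $(e_1,-e_1)$ in context 1, $(e_2,-e_2)$ in context 2, and $(0,e_3)$ in context 3. Define the scalar features $\phi_\pm=\psi^\top(1,1,\pm1)$, and set all $B_\phi=1$. The instance $\mu_-=\phi_-/2$ is HLS, with $\lambda^\star=2/3$ and $\Delta=1/2$.

Let $\Phi=\{\psi,\phi_-,\phi_+\}$. The function $\phi_+/2$ equals $\mu_-$ on the optimal actions of $\mu_-$ and has a different greedy policy. Hence $\epsilon_{\rm all}=0$ and separation fails, so neither [1] nor [4] gives constant regret. However, the error of $\theta\phi_+$ on its own greedy policy is at least $2/9$ for $\theta>0$ and at least $1/6$ for $\theta\le0$. Thus $\epsilon_{\rm gr}\ge1/6$, and Theorem 4.1(c) applies.

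**The cost of misspecification.** Now let $\Phi=\{\psi,\phi_-\}$ and $\mu_u=\psi^\top(\frac12+u,\frac12-u,\frac12)$ for $0<u\le1/4$, with $\pm1$ rewards. Both $\mu_-$ and $\mu_u$ satisfy all the assumptions of [1]. The instance $\mu_u$ has $\lambda^\star=1/3$, $\Delta=1/2$ and $\epsilon_{\rm all}=2u^2/3$. These instances form a family without decoys in which $\mu_-$ is not separated.

**Proposition 4.4.** If an algorithm has $\mathbb ER_\infty\le C$ on $\mu_-$, then on every $\mu_u$,
$$\mathbb ER_\infty\ge\frac{e^{-3-3C}}{12}\Big\lfloor\frac1{\epsilon_{\rm all}}\Big\rfloor-C.$$

The dependence on $\epsilon_{\rm all}$ in the expected-regret bound of Theorem 4.3 is therefore optimal up to logarithms.

**Robustness to decoys.** A learner may prefer to be safe on all of $\mathcal F$. The same analysis covers this choice.

**Corollary 4.5.** Let $\mathcal X$ be finite and let Assumptions 1–2 hold. A variant of TrialSRL satisfies $\mathbb ER_T\le\sum_{k\le\log_2(T+1)}(\overline R(2^k)+4k^2)$ for all $T$. It has $\mathbb ER_\infty<\infty$ whenever
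$$\kappa:=\inf\{P_\mu(f-\mu)^2:f\in\mathcal F,\ \pi_f\ne\pi^\star\}>0.$$

The condition $\kappa>0$ holds whenever the asymptotic complexity of [4] vanishes. For bounded mean rewards, their $o(\log T)$ guarantee thus becomes $O(1)$.

## 5 Conclusion

Constant regret on HLS instances does not require misspecified representations to be detectable. It requires only the absence of HLS decoys, and no algorithm can dispense with that condition.

For infinite context spaces with unknown $\rho$, we proved almost sure finiteness under Assumption 3 alone, but our bound in expectation needs a polynomial lower bound on $\epsilon(\sigma)$. Other open directions are efficient implementations for neural networks and an extension of TrialSRL to the mixtures of representations that Leader can exploit.

# Appendix

## A Notation

For a block of length $t$, let $\widehat P$ be its empirical distribution of pairs and $\widehat E(f)$ the mean squared error of $f$. Let $\overline P\in\mathcal P$ be the average, over the block, of the conditional laws of $z_s$ given the past. We extend each trial by fictitious independent rounds of the same policy, so that $S_t$ is defined for all $t$. All choices of the algorithm are taken to be measurable.

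Both $t\mapsto\alpha_{n,t}$ and $n\mapsto\alpha_{n,n}$ are decreasing. A mistake costs at most 2, and $\|g_f-g_{f'}\|_\infty\le2\|f-f'\|_\infty$.

Call a context $x$ *exceptional* in either of two cases:

- $g_\mu(x,\pi^\star(x))<\Delta$.
- Some $f\in\mathcal F$ whose policy is not suboptimal has $g_f(x,a)>0$ for an action $a\ne\pi^\star(x)$.

Since $\mathcal F$ is separable and $g_f$ is continuous in $f$, countably many $f$ suffice in the second case. Exceptional contexts therefore form a null set, and we assume that none is observed.

## B Analysis of TrialSRL

### B.1 Assumptions

Besides boundedness and the nets, Lemmas B.1–B.3 use only two properties of the models.

**(P1)** We have $\lambda_m(P)=\inf_{h\in\mathcal H_m}Ph^2$ for a nonempty set $\mathcal H_m\subseteq\mathcal H$ of functions bounded by 1.

**(P2)** If $m$ is well specified and $\pi_m(x)\ne\pi^\star(x)$, then every distribution $P$ on pairs satisfies
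$$4P(f_m-\mu)^2\ge\lambda_m(P)\max\{g_m(x,\pi_m(x)),\ g_\mu(x,\pi^\star(x))\}^2.$$

Property (P1) holds with $\mathcal H_m=\{\phi^\top v:\|v\|=1\}$. For (P2), write $f_m-\mu=\phi^\top v$. Then
$$P(f_m-\mu)^2\ge\lambda_m(P)\|v\|^2\ge\lambda_m(P)\|f_m-\mu\|_\infty^2.$$
Both margins in (P2) lie in $[0,2\|f_m-\mu\|_\infty]$, because $g_\mu(x,\pi_m(x))\le0$ and $g_m(x,\pi^\star(x))\le0$.

### B.2 Good events

A block of length $t$ is *good* at scale $n=2^k$ if the following hold for all models $m$, with $\alpha=\alpha_{n,t}$. Otherwise it is *bad*.

- **(G1)** If $f_m=\mu$, then $m$ fits the block.
- **(G2)** If $m$ fits the block, then $\widehat P(f_m-\mu)^2\le4\alpha$ and $\overline P(f_m-\mu)^2\le10\alpha$.
- **(G3)** $\lambda_m(\widehat P)\le2\lambda_m(\overline P)+\alpha$ and $\lambda_m(\overline P)\le2\lambda_m(\widehat P)+\alpha$.
- **(G4)** $\overline P(g_m<\gamma/2)\le2\widehat P(g_m<\gamma)+\alpha$ for all $\gamma\in G_k$.

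**Lemma B.1 (Good blocks).** Under any learner, a block of length $t$ that starts at a stopping time is bad with conditional probability at most $\delta/(100n^2t^3)$.

*Proof.* Put $b=t\alpha/5\ge1$ and $\xi=1/(8nt)$. Fix $\xi$-nets of $\mathcal F$ and $\mathcal H$ of size at most $N=A\xi^{-D}$, clipped to $[-1,1]$.

For a fixed function $h$ with values in $[0,1]$ and a fixed bounded function $w$, each of the following fails with probability at most $e^{-b}$:
$$\widehat Ph\le2\overline Ph+\frac bt,\qquad\overline Ph\le2\widehat Ph+\frac{2b}t,\tag{3}$$
$$\sum_s\eta_sw(z_s)\le\frac14\sum_sw(z_s)^2+2b,\qquad\sum_s|\eta_s|\le2t+b.\tag{4}$$
Each is Markov's inequality for an exponential supermartingale. The conditional moment bounds used are, in order,
$$\mathbb Ee^h\le e^{(e-1)\mathbb Eh},\qquad\mathbb Ee^{-h}\le e^{-(1-1/e)\mathbb Eh},\qquad\mathbb Ee^{\eta w/2-w^2/8}\le1,\qquad\mathbb Ee^{|\eta|}\le2\sqrt e\le e^2.$$

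We apply these inequalities as follows.

- For each $f'$ in the net of $\mathcal F$, use (4) with $w=f'-\mu$.
- For each such $f'$, use the second part of (3) for $(f'-\mu)^2/4$ and for the $k$ indicators $\mathbf 1\{g_{f'}<3\gamma/4\}$, $\gamma\in G_k$.
- For each $h'$ in the net of $\mathcal H$, use both parts of (3) for $h'^2$.

The total failure probability is at most $(k+5)Ne^{-b}\le3n\delta/(8nt)^3\le\delta/(100n^2t^3)$. Suppose that nothing fails.

For $w=f-\mu$ we have
$$\widehat E(f)-\widehat E(\mu)-\tfrac12\widehat Pw^2=\tfrac12\widehat Pw^2-\tfrac2t\sum_s\eta_sw(z_s).$$
On the net, the right side is at least $-4b/t$. Moving $f$ by $\xi$ changes it by at most $2\xi+2\xi(2+b/t)\le b/t$. Hence $\widehat E(f)-\widehat E(\mu)\ge\frac12\widehat Pw^2-\alpha$ on all of $\mathcal F$. This gives (G1) and the first part of (G2). The second part follows from
$$\overline Pw^2\le2\widehat Pw^2+8b/t+12\xi\le10\alpha.$$

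For $h\in\mathcal H$, each of $\widehat Ph^2$ and $\overline Ph^2$ is at most twice the other plus $2b/t+6\xi\le\alpha$. Taking infima over $\mathcal H_m$ gives (G3).

Finally, $2\xi\le\gamma/4$ for $\gamma\in G_k$. The net point $f'$ closest to $f_m$ therefore satisfies
$$\{g_m<\gamma/2\}\subseteq\{g_{f'}<3\gamma/4\}\subseteq\{g_m<\gamma\},$$
which gives (G4). ∎

Stage $k$ has one exploration block and at most $k^2$ trials. Summing over $t$,
$$\mathbb P(\text{some block of stage }k\text{ is bad}\mid\text{stage }k\text{ is reached})\le\frac{\delta k^2}{50\cdot4^k}.\tag{5}$$

### B.3 Rejecting suboptimal policies

**Lemma B.2 (Mistakes in a trial).** Suppose that a trial of stage $k$ has a mistake among its first $t$ rounds, and that $m$ is a witness after round $t$.

- (a) If $m$ is well specified, then $S$ is bad, and in addition either $t<n$ or $S_t$ is bad.
- (b) If $m$ is misspecified, then $t<t_n$ or $S_t$ is bad.

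Consequently, given that stage $k$ is reached, its trials have total expected regret at most $4k^2t_n$.

*Proof.* At the mistake $z=(x,a)$ we have $g_m(z)\ge\gamma>0$, so $\pi_m(x)=a\ne\pi^\star(x)$.

(a) If $S$ were good, (P2) and (G2) would give $16\alpha_{n,n}\ge\ell\gamma^2$, contradicting $\ell\gamma^2\ge20\alpha_{n,n}$. If $S_t$ is good, the same two properties give $16\alpha_{n,t}\ge(\ell-\alpha_{n,t})\gamma^2$. Then $17\alpha_{n,t}\ge20\alpha_{n,n}$, so $t<n$.

(b) Since $x$ is not exceptional, $m\in\mathcal M_{\rm bad}$. Suppose that $S_t$ is good. Put $Q=P_{\hat m}$, which is the distribution $\overline P$ of this block, and $\alpha=\alpha_{n,t}$. As $\ell,\gamma\ge2/n$, properties (G2)–(G4) yield
$$Q(f_m-\mu)^2\le10\alpha,\qquad Q(g_m<1/n)\le\alpha,\qquad\lambda_m(Q)\ge\ell/2-\alpha\ge1/n-\alpha.$$
Thus $\epsilon(1/n)\le10\alpha_{n,t}$, which means $t<t_n$.

Every mistake of a trial, except the first, directly follows a round to which (a) or (b) applies. The number of mistakes in the trial is therefore at most
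$$t_n+n\mathbf 1\{S\text{ is bad}\}+|\{t:S_t\text{ is bad}\}|.$$
By Lemma B.1, its expectation is at most $t_n+1\le2t_n$. There are at most $k^2$ trials, and each mistake costs at most 2. ∎

### B.4 Selecting the optimal policy

Let $r$ be the regret incurred on $S$, divided by $n\Delta$.

**Lemma B.3 (The last stage).** Suppose that all blocks of stage $k$ are good and that
$$\alpha_{n,n}\le2^{-10}\min\{\lambda^\star\Delta^2,\epsilon^\star\},\qquad r\le\min\{\lambda^\star,\epsilon^\star\}/32.$$
Then stage $k+1$ is not reached. If no misspecified model fits $S$, then $\epsilon^\star$ may be omitted from both conditions.

*Proof.* Write $\alpha=\alpha_{n,n}$. Choose powers of two $\ell\in(\lambda^\star/8,\lambda^\star/4]$ and $\gamma\in(\Delta/2,\Delta]$. Then
$$\ell\gamma^2>\lambda^\star\Delta^2/32\ge32\alpha\ge160/n.$$
So $\ell,\gamma,\gamma/2\in G_k$, and the pair $(\ell,\gamma)$ is considered unless an earlier trial lasts forever. We show that its trial never ends.

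*Step 1: the true model is eligible.* The fraction of mistakes in $S$ is at most $r$. By (G4) applied to $m^\star$, the $\overline P$-probability of a mistake is at most $2r+\alpha$. Hence $\overline Ph^2\ge P_\mu h^2-2r-\alpha$ whenever $|h|\le1$. By (P1) and (G3),
$$\lambda_{m^\star}(\widehat P)\ge(\lambda^\star-2r-2\alpha)/2\ge\lambda^\star/4\ge\ell.$$
Together with (G1), this shows $m^\star\in\mathcal M_\ell$.

*Step 2: the selected policy is optimal.* Suppose that $\pi_{\hat m}$ is suboptimal. If $\hat m$ is well specified, apply (P2) at a non-exceptional context where it errs. With (G2) this gives $16\alpha\ge\ell\Delta^2>32\alpha$, a contradiction.

Otherwise $\hat m\in\mathcal M_{\rm bad}$. The loss $(\gamma-g_\mu)_+$ vanishes on optimal rounds and is at most twice the instantaneous regret on mistakes. By the choice of $\hat m$,
$$\widehat P(\gamma-g_{\hat m})_+\le\widehat P(\gamma-g_\mu)_+\le2r\Delta.$$
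Thus $\widehat P(g_{\hat m}<\gamma/2)\le4r\Delta/\gamma\le8r$. Since $\gamma/4\ge\sigma^\star$ and $\ell/2\ge\sigma^\star$, properties (G2)–(G4) give
$$\overline P(f_{\hat m}-\mu)^2\le10\alpha,\qquad\overline P(g_{\hat m}<\sigma^\star)\le16r+\alpha,\qquad\sigma^\star-\lambda_{\hat m}(\overline P)\le\alpha.$$
All three bounds are smaller than $\epsilon^\star$, contradicting its definition.

*Step 3: the true model is always a witness.* The trial plays $\pi^\star$ almost surely, so all observed margins of $m^\star$ are at least $\Delta\ge\gamma$. By (G1), $m^\star$ fits every $S_t$. By (G3),
$$\lambda_{m^\star}(\widehat Q_t)\ge(\lambda^\star-\alpha_{n,t})/2\ge\ell-\alpha_{n,t}.\qquad∎$$

### B.5 Controlling the misspecification

**Lemma B.4 (Limits of approximate decoys).** Let $f_i\to f$ and $\mu_i\to\mu$ uniformly in $\mathcal F$, where $\mu$ has a gap. Let $P_i\in\mathcal P$ and $\sigma>0$. Suppose that
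$$\rho(\pi_{f_i}\ne\pi_{\mu_i})>0,\qquad P_i(f_i-\mu_i)^2\to0,\qquad P_i(g_{f_i}<\sigma)\to0.$$
Then $f$ has a gap, $P_i\to P_f$ in total variation, and $f$ is a decoy for $\mu$.

*Proof.* For large $i$ we have $\|g_{f_i}-g_f\|_\infty<\sigma/2$. Therefore
$$\rho\big(\max_ag_f(x,a)<\sigma/2\big)\le\rho\big(\max_ag_{f_i}(x,a)<\sigma\big)\le P_i(g_{f_i}<\sigma)\to0.$$
So $f$ has gap $\sigma/2$. As $f$ and $\mu$ have gaps, $\pi_{f_i}=\pi_f$ and $\pi_{\mu_i}=\pi_\mu$ almost surely for large $i$. Hence $\pi_f$ is suboptimal for $\mu$.

For such $i$, we also have $P_i(a\ne\pi_f(x))\le P_i(g_{f_i}<\sigma)\to0$. This is convergence in total variation, and it gives $P_f(f-\mu)^2=0$. ∎

*Proof of Proposition 2.3.* (a) Suppose that $\epsilon(\sigma)=0$, and take a minimizing sequence $(m_i,P_i)$. By compactness we may assume $m_i\to m$, with uniform convergence of the features. By Lemma B.4, $f_m$ is a decoy with a gap and $P_i\to P_m$. So $\lambda_m(P_m)=\lim_i\lambda_{m_i}(P_i)\ge\sigma$, and $f_m$ is an HLS decoy.

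Conversely, let $m$ be an HLS model such that $f_m$ is a decoy. Property (P2) with $P=P_m$ shows that $m$ is misspecified. The pair $(m,P_m)$ then gives $\epsilon(\sigma)=0$ for small $\sigma$.

(b) The bound by $\epsilon_{\rm all}$ is immediate. For the other bound, $a\ne\pi_m(x)$ implies $g_m(x,a)\le0$. Hence, for all $P\in\mathcal P$,
$$P_m(f_m-\mu)^2\le P(f_m-\mu)^2+4P(g_m<\sigma).$$

(c) The graph of $\epsilon(\cdot)$ is defined by a first-order formula over the reals, with $\mu$ and $\rho$ as parameters. By the Tarski–Seidenberg theorem it is semi-algebraic. A real-valued semi-algebraic function on a half-line is bounded by a power of its argument near infinity [16, Prop. 2.6.1]. Apply this to $s\mapsto1/\epsilon(1/s)$, which is finite by (a). Monotonicity extends the resulting bound to all of $(0,1]$. ∎

### B.6 Proof of the main theorem

*Proof of Theorem 4.1.* By Proposition 2.3(a), $\tau$ and all $t_n$ are finite. By monotonicity, (2) holds for every $n=2^k\ge\tau$.

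Given that stage $k$ is reached, $\mathbb Er\le\overline R(n)/(n\Delta)$. For $n\ge\tau$, Lemma B.3, inequality (5) and Markov's inequality bound the conditional probability of reaching stage $k+1$ by
$$q_k=\frac{k^2}{50\cdot4^k}+\frac{32\,\overline R(n)}{n\Delta\min\{\lambda^\star,\epsilon^\star\}}\le\frac1{16}.$$
By Lemma B.2, stage $k$ has conditional expected regret at most $\overline R(2^k)+4k^2t_{2^k}$. So almost surely finitely many stages are reached, and each has finite regret. This proves (a). It also gives
$$\mathbb ER_\infty\le\sum_{k\ge1}\Big(\prod_{\log_2\tau\le j<k}q_j\Big)\big(\overline R(2^k)+4k^2t_{2^k}\big).\tag{6}$$

Under the hypothesis of (b), equation (1) shows that the last factor grows at most exponentially in $k$. Since $q_j\to0$, the product decays faster than any exponential. So (6) converges.

For (c), insert (1) into (6), and use $q_j\le1/16$ and $\overline R(2^j\tau)\le2^j\overline R(\tau)$. The terms involving $\overline R$ with $k>\log_2\tau$ sum to at most $\overline R(\tau)/7$. The terms involving $t_{2^k}$ sum to the stated $O(\cdot)$ expression. ∎

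## C Variants of TrialSRL

### C.1 General families: (i) ⇒ (iii) in Theorem 4.2

Having gap $1/j$ is a closed condition. We can therefore write $\mathcal G$ as an increasing union of compact sets $\mathcal G_j$ whose members have gap $1/j$.

Take as models the pairs $m=(f,j)$ with $f\in\mathcal G_j$. Set $f_m=f$, and let $\mathcal H_m$ contain only the constant function $j^{-1/2}$, so that $\lambda_m\equiv1/j$. Constants in $[0,1]$ satisfy the net condition. Declare all models misspecified. Then (P1) holds and (P2) is vacuous. Write $\epsilon_\mu(\cdot)$ for the resulting function $\epsilon(\cdot)$ when the true instance is $\mu$.

We claim that $e_j:=\inf_{\mu\in\mathcal G_j}\epsilon_\mu(1/j)$ is positive. If not, take a sequence $(\mu_i,m_i,P_i)$ along which the defining maximum tends to zero. Then $\liminf_i\lambda_{m_i}\ge1/j$, so $f_{m_i}\in\mathcal G_j$ for large $i$. Compactness and Lemma B.4 produce a member of $\mathcal G_j$ that is a decoy for another, contradicting (i). In particular, $\epsilon_\mu(\sigma)>0$ for all $\mu\in\mathcal G$ and $\sigma>0$.

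Let $j(k)$ be the largest $j\le k$ with $e_j\ge2^{-k}$, so that $j(k)\to\infty$. In stage $k$, run only the trials with $\ell,\gamma\ge2/j(k)$, and run none if $j(k)$ is undefined.

Fix $\mu\in\mathcal G_{j_0}$ and put $m^\star=(\mu,j_0)$. Lemma B.2 now holds with $\epsilon_\mu(1/j(k))$ in place of $\epsilon(1/n)$. This number is always positive, and it is at least $2^{-k}$ once $j(k)\ge j_0$. The detection times are therefore finite and of order at most $k2^k$.

For large $k$, the pair $(\ell,\gamma)$ of Lemma B.3 is not excluded. The conditional probability of leaving stage $k$ is then at most $q_k$, which tends to zero. So the series corresponding to (6) converges. ∎

To see that the HLS instances form an admissible family, consider the models with gap $1/j$ and $\lambda_m(P_m)\ge1/j$. Near a function with a gap, the greedy policy is constant up to null sets. These models therefore form a closed, hence compact, set. The HLS instances are the union over $j$ of their images in $\mathcal F$.

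### C.2 Linear base algorithms: proof of Theorem 4.3

Let $\tau^\circ$ be the smallest power of two $n$ such that
$$n\ge\max\{\tau_{\rm alg},\tau_{\rm elim}+2\},\qquad\alpha_{n,n}\le2^{-10}\min\{\lambda^\star\Delta^2,\epsilon_{\rm all}\}.$$
Solving these inequalities gives the stated orders of $\tau^\circ$ and $\tau_{\rm elim}$.

Call $T$ *regular* if rounds $1,\dots,T$ form a good block at scale 2. By Lemma B.1, this fails with probability at most $\delta/(400T^3)$. If $T\ge\tau_{\rm elim}$ is regular, (G1) and (G2) give $\Phi_T=\Phi^\star$.

With $n=2^k$, let $F_k$ be the event that stage $k$ is reached and at least one of the following occurs:

- Some $T\ge\max\{1,n-2\}$ is not regular.
- Some block of stage $k$ is bad.
- Stage $k$ runs $\mathfrak B$ on $\phi^\circ$, and its regret exceeds $\overline R^\circ(n)$.

Then $\mathbb P(F_k)=O(k^24^{-k})$ and $\mathbb P(\bigcup_kF_k)\le\delta(\frac1{200}+\frac1{50}+\frac13)\le\delta$.

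Stage $k$ starts after at least $n-2$ rounds. Suppose that it is reached, that $n\ge\tau^\circ$, and that $F_k$ does not occur. Then it explores with $\phi^\circ$, so $r\le\lambda^\star/32$. No misspecified model fits $S$, since $10\alpha_{n,n}<\epsilon_{\rm all}$. The representation of $m^\star$ remains in $\Phi_T$ throughout the stage. By Lemma B.3, this stage is the last.

We split the regret into four parts.

1. *The first $2\tau_{\rm elim}$ rounds* cost at most $4\tau_{\rm elim}$. They contain every exploration block that starts after $T<\tau_{\rm elim}$ rounds, because such a block has length at most $T+2$.
2. *Any other exploration block* costs at most $\overline R^\circ(2^k)$ outside $F_k$, and at most $2^{k+1}$ on $F_k$.
3. *The first mistakes of the trials* of stage $k$ cost at most $2k^2$ in total.
4. *Each remaining mistake* directly follows a witness at some time $T\ge\tau_{\rm elim}$. Either $T$ is not regular, or the witness is well specified and Lemma B.2(a) applies. There is no such mistake outside $\bigcup_kF_k$. By Lemma B.1, their expected number is $O(\sum_TT^{-3}+\sum_kk^24^{-k})=O(1)$.

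Outside $\bigcup_kF_k$, only stages $k\le\log_2\tau^\circ$ are reached. This proves the high-probability bound.

A stage $k+1>\log_2\tau^\circ$ is reached only on $F_k$. In expectation, parts 2 and 3 therefore exceed their high-probability bounds by at most $\sum_k\mathbb P(F_k)\,O(2^k)=O(1)$. ∎

### C.3 Robustness to decoys: proof of Corollary 4.5

Take the functions $f\in\mathcal F$ as models, declare all of them well specified, and define $\lambda_f$ by (P1) with
$$\mathcal H_f=\{1\}\cup\{(f'-f)/2:f'\in\mathcal F,\ \pi_{f'}\ne\pi_f\}.$$
The net condition holds with $(2A^2,2D)$ in place of $(A,D)$.

If $\pi_f\ne\pi^\star$, then $(\mu-f)/2\in\mathcal H_f$, so $P(f-\mu)^2\ge4\lambda_f(P)$. Margins are at most 2, so (P2) holds. Any member of $\mathcal M_\ell$ may be selected, because the minimization was used only for misspecified candidates.

Case (b) of Lemma B.2 cannot occur, so we may take $t_n=1$. Only stages $k\le\log_2(T+1)$ can begin by round $T$, which proves the first claim. If $\kappa>0$, then $\lambda^\star=\min\{1,\kappa/4\}>0$ and $\epsilon(\cdot)\equiv1$. So (6) converges. ∎

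The complexity in [4] is the infimum of the regret of allocations $\omega\ge0$ satisfying $\sum_z\omega(z)(f-\mu)^2(z)\ge2$ for every alternative $f$, that is, every $f$ with another optimal policy. If it vanishes, some feasible $\omega$ has total weight at most $1/4$ on suboptimal pairs. For alternatives bounded by 1, the optimal pairs then contribute at least 1 to the sum. Since $\rho$ has full support in [4], this gives $\kappa>0$.

## D Lower Bounds

### D.1 Decoys: end of the proof of Theorem 4.2

The implication (iii) ⇒ (ii) is immediate. We prove the claim about decoys, which gives (ii) ⇒ (i).

Let $f$ be a decoy for $\mu$, and suppose that $\mathbb P_f(R_\infty<\infty)>0$. Let $E_{s,T}$ be the event that $a_t=\pi_f(x_t)$ for all $s<t\le T$. Since $f$ has a gap, $\mathbb P_f(E_{s,\infty})>0$ for some $s$.

Let $Z_T$ be the likelihood ratio of $\mathbb P_\mu$ to $\mathbb P_f$ on the first $T$ rounds. It is positive under either noise model. The two reward laws agree along $\pi_f$, so $Z_T=Z_s$ almost surely on $E_{s,T}$. By dominated convergence,
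$$\mathbb P_\mu(E_{s,\infty})=\lim_{T\to\infty}\mathbb E_f[Z_s\mathbf 1_{E_{s,T}}]=\mathbb E_f[Z_s\mathbf 1_{E_{s,\infty}}]>0.$$
On this event, the law of large numbers gives $\liminf_TR_T/T\ge\Delta\,\rho(\pi_f\ne\pi^\star)>0$ under $\mu$. ∎

### D.2 Proof of Proposition 4.4

Under $\mu_u$, the only misspecified representation is $\phi_-$. For any policy, contexts 1 and 2 contribute
$$\tfrac13\big[(\theta-\tfrac12-u)^2+(\theta-\tfrac12+u)^2\big]\ge\tfrac23u^2$$
to the error of $\theta\phi_-$. The total error equals $\frac23u^2$ when $\theta=1/2$ and action 1 is played in context 3. So $\epsilon_{\rm all}=2u^2/3$.

Let $T=\lfloor1/\epsilon_{\rm all}\rfloor$. The KL divergence between $\pm1$ variables with means $v$ and $v'$ is at most their $\chi^2$ divergence, $(v-v')^2/(1-v'^2)$. From $\mu_-$ to $\mu_u$, one round therefore contributes:

- at most $16u^2/7$ in contexts 1 and 2;
- zero at the pair $(3,1)$;
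- at most $4/3$ at the pair $(3,2)$.

Under $\mu_-$, the pair $(3,2)$ is played at most $2C$ times in expectation. By the chain rule, the laws of the first $T$ rounds have divergence at most
$$\tfrac{16}7\epsilon_{\rm all}T+\tfrac83C\le3+3C.$$

For $t\le T$, let $E_t$ be the event that the algorithm would play action 2 at round $t$ if shown context 3. The Bretagnolle–Huber inequality [17, Thm. 14.2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$. Thus
$$\mathbb P_{\mu_-}(E_t)+\mathbb P_{\mu_u}(E_t^c)\ge\tfrac12e^{-3-3C}.$$
Context 3 has probability $1/3$. Its optimal action is 1 under $\mu_-$ and 2 under $\mu_u$, and the wrong action costs $1/2$ in both cases. Summing over $t\le T$ gives
$$C+\mathbb E_{\mu_u}R_T\ge\frac T{12}e^{-3-3C}.\qquad∎$$
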